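# Finite-Memory Online Auctions for Digital Goods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yossef, Hildrum and Wu [1] gave two online auctions for digital goods with valuations in $[1,h]$. One remembers nothing and is $\Theta(\log h)$-competitive relative to the optimal fixed price revenue. The other remembers the weights of about $\log h$ buckets and does much better. We ask how much an auction has to remember. We assume that $h$ is known, the valuations are fixed in advance, and the benchmark is sufficiently large in terms of $h$. For an auction that draws a random seed and then runs a randomized $M$-state machine with no clock, we show that the optimal competitive ratio is
$$\Theta\left(1+\frac{\log h}{M}+\sqrt{\frac{\log h\,\log\log h}{M}}\right).$$
In particular, $\Theta(\log h\log\log h)$ states are necessary and sufficient for any constant ratio greater than 1. These upper bounds use only posted prices. If the seed is also charged to the memory, we determine the ratio up to a factor polylogarithmic in $M$. A constant ratio then takes $\log\log h+\Theta(\log\log\log h)$ bits in total.

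## 1 Introduction

A seller of a digital good never runs out of copies, so the only thing that links one sale to the next is what the seller remembers. In an incentive-compatible online auction, a bidder's price cannot depend on her own bid. Everything that the auction gains over blind pricing therefore comes from its record of earlier bids.

Bar-Yossef, Hildrum and Wu [1] introduced these auctions and compared them to $\mathcal F$, the revenue of the best fixed price. They divided the range $[1,h]$ into $\ell=\lfloor\log h\rfloor+1$ buckets. Their simple auction picks a bucket uniformly and is $\Theta(\ell)$-competitive. Their weighted buckets auction picks a bucket in proportion to the $d$th power of its weight so far, and achieves $O(\exp(\sqrt{\log\log h}))$. Blum et al. [4] obtained a ratio of $1+\epsilon$ for large $\mathcal F$, and the additive loss was later reduced [3, 6]. Apart from the simple auction, all of these keep a number for each of $\Omega(\log h)$ prices.

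This leaves a wide range unexplored. What can be done with one bit of memory, or with just enough to name a bucket? When does a constant ratio become possible? To our knowledge, these questions have not been considered.

We measure memory by the number $M$ of states that can be carried from one bidder to the next. A count of the bidders is itself a record of the input, so there is no free clock. Random choices made before the first bid say nothing about the input, and one may or may not wish to charge for storing them. We treat both conventions.

When these initial choices are free, we show that the optimal ratio for sufficiently large $\mathcal F$ is
$$\Theta\Big(1+\ell/M+\sqrt{\ell\log\ell/M}\Big).$$
The tradeoff has two regimes. Up to constant factors, each additional bit halves the ratio until it reaches $\log\log h$. From then on, each halving costs two bits. The ratio becomes constant at $\Theta(\ell\log\ell)$ states, which is room for one bucket index and a counter that runs up to $\log\log h$. The range of this counter plays the role of the exponent $d$ in [1].

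The auction that attains this bound has a long seed, and its guarantee begins only at an enormous value of $\mathcal F$. We therefore give a second auction, for which everything is charged. For fixed $\epsilon$, it stores $\log\log h+O(\log\log\log h)$ bits and is $(1+\epsilon)$-competitive once $\mathcal F$ exceeds a threshold of size $h^{1+o(1)}$. This memory is optimal up to the constant in the second term. The threshold is still larger than the $O(h)$ that suffices with unrestricted memory [3].

The closest work concerns learning with $N$ experts in small space [18]. Peng and Rubinstein [17] obtain nearly optimal regret with a number of bits polylogarithmic in $N$ and the horizon, and Braverman et al. [5] treat bandit feedback. Their regret is much smaller than ours. However, their space bounds are too coarse for our question, since our entire tradeoff takes place below $(1+o(1))\log N$ bits, with $N=\ell$.

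Counting states goes back to work on hypothesis testing, notably that of Hellman and Cover [12]; see [2] for a survey. We borrow from that literature the use of runs of successes and of states that are rarely left. Hellman and Cover bound how far one change in the input distribution can move the stationary distribution of a machine. Our lower bound shows that $\ell$ different changes must share a single budget of order $M$. It uses the Markov chain tree theorem, which Leighton and Rivest [13] applied to finite-memory estimation. To handle worst-case sequences we choose a time scale at random, an idea due to Drucker [7] and to Feige, Koren and Tennenholtz [8].

Section 2 describes the model. Section 3 proves the tight bound for auctions with a free seed, and Section 4 treats auctions without one.

## 2 Preliminaries

### 2.1 The Model

Bidders $1,\dots,n$ arrive in order. Their valuations $v_1,\dots,v_n\in[1,h]$ are fixed in advance. The auction knows $h\ge2$ but not $n$. We write $\log$ for the base 2 logarithm.

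An *$M$-state machine* consists of an initial distribution on $M$ states, a distribution on prices for each state, and a transition rule. For each bidder, the machine draws a price from the distribution of its current state. The bidder wins and pays this price if her bid is at least as large. The next state is then drawn from a distribution that depends only on the current state, the price and the bid. Fresh coins and computation within a step are free. The machine *uses posted prices* if the transition depends on the bid only through whether there was a sale.

An *$M$-state auction* draws an $M$-state machine at random before the first bid, and runs it. We call this draw the *seed*. An auction is *seedless* if it always runs the same machine.

These auctions are bid-independent, and hence incentive-compatible for every outcome of their coins [1, Proposition 2.1]. We identify bids with valuations.

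### 2.2 Competitive Analysis

The benchmarks are $\mathcal T=\sum_t v_t$ and $\mathcal F=\max_p p\,|\{t:v_t\ge p\}|$. We have $n\le\mathcal F$. Since at most $\mathcal F/p$ bids reach $p$, integration gives $\mathcal T\le(1+\ln h)\mathcal F$. For a distribution $D$ on bids, let $\mathcal F(D)=\max_p p\Pr_D[v\ge p]$.

An auction is *$c$-competitive* if there is an $\alpha$ such that its expected revenue is at least $\mathcal F/c$ whenever $\mathcal F\ge\alpha h$. The threshold $\alpha$ may depend on $h$ and on the auction, but not on the sequence. Our lower bounds hold however large $\alpha$ is.

### 2.3 Blocks of Bidders

Both of our auctions rely on the fact that every sequence looks stationary at most time scales. Fix integers $\omega\ge2$ and $S\ge1$, and suppose that $\omega^{S+1}$ divides $n$. At *scale* $\sigma\in\{1,\dots,S\}$, we cut the sequence into *short blocks* of length $\omega^\sigma$ and *long blocks* of length $\omega^{\sigma+1}$.

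Given $z_1,\dots,z_n\in[0,1]$, let $x_t$ and $y_t$ be the averages over the short and the long block containing $t$. Let $\Delta_\sigma=\sum_t|x_t-y_t|$. The following is an entropy version of the local repetition lemma of [8].

**LEMMA 2.1.** *If $Z=\sum_t z_t>0$ and $\sigma$ is uniform, then $E\Delta_\sigma\le2Z\sqrt{\ln(n/Z)/S}\le n/\sqrt S$.*

*Proof.* Taylor's theorem gives $x\ln(x/y)-x+y\ge(x-y)^2/(2(x+y))$. Sum this over all $t$ with $y_t>0$. Since $\sum x_t\ln y_t=\sum y_t\ln y_t$ and $\sum x_t=\sum y_t=Z$, the Cauchy–Schwarz inequality yields
$$\sum_t x_t\ln x_t-\sum_t y_t\ln y_t\ \ge\ \frac{\Delta_\sigma^2}{4Z}.$$
The left side telescopes over $\sigma$. The first sum is always at most 0, and the second is at least $Z\ln(Z/n)$ by convexity. Hence $\sum_\sigma\Delta_\sigma^2\le4Z^2\ln(n/Z)$, which gives the first bound. The second follows from $2u\sqrt{\ln(1/u)}\le1$ on $(0,1]$. ∎

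## 3 Auctions with a Seed

### 3.1 Lower Bound

We begin by hiding one profitable price among $\ell$ nearly equivalent ones.

**THEOREM 3.1.** *Any $c$-competitive $M$-state auction has $c=\Omega\big(1+\ell/M+\sqrt{\ell\log\ell/M}\big)$.*

*Proof.* Sequences of 1's show that $c\ge1$. Let $\kappa=8c$. Let $D$ be the distribution that gives the bid $2^k$ weight $2^{-k}$, for $0\le k<\ell$. Let $D_j$ be obtained by multiplying the weight of $2^j$ by $1+\kappa$, and let $C_j$ be its total weight before normalization. Then $\mathcal F(D_j)\ge\kappa/C_j$.

For a price $p$, put $u_k(p)=p/2^k$ if $p\le2^k$, and $u_k(p)=0$ otherwise. For a state $s$, let $u_k(s)$ be the mean of $u_k$ over the price offered in $s$. Then $u_k(s)\le1$ and $\sum_ku_k(s)\le2$. Under $D_j$, state $s$ earns at most $(2+\kappa u_j(s))/C_j$ in expectation.

Modify every machine so that, after each bidder, it returns to its initial distribution with probability $\gamma$. Delete the states that are unreachable under $D$. With independent bids from $D$ or $D_j$, the modified machine is an irreducible Markov chain. Call its stationary distribution $\pi$ or $\pi_j$, respectively.

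Let $e_t$ be the expected payment of bidder $t$ to the original auction under $D_j$. Averaged over the seed, the stationary revenue of the modified machine is
$$\sum_t\gamma(1-\gamma)^{t-1}e_t=\gamma^2\sum_t(1-\gamma)^{t-1}(e_1+\dots+e_t).$$
Competitiveness gives $e_1+\dots+e_t\ge t\mathcal F(D_j)/c$ for $t\ge\alpha h$. So for small enough $\gamma$, the stationary revenue is at least $\mathcal F(D_j)/(2c)$ for every $j$. Writing $\pi_j(u_j)=\sum_s\pi_j(s)u_j(s)$, we conclude that
$$E\,\pi_j(u_j)\ \ge\ \frac1{2c}-\frac2\kappa=\frac1{4c}\qquad\text{for every }j. \tag{1}$$
Since $\sum_j\pi_j(u_j)\le\sum_s\sum_ju_j(s)\le2M$, it follows that $c\ge\ell/(8M)$.

For the remaining term, we show that a small machine cannot be very sensitive to many different bids.

**LEMMA 3.1.** *Let $H$ be a strongly connected directed multigraph without loops on $M$ vertices, in which each edge has a positive rate and a color. Let $\pi$ be the stationary distribution of the continuous-time chain with these rates. Let $\pi_j$ be the stationary distribution after the rates of color $j$ are multiplied by $1+\kappa$, where $\kappa\ge0$. Then there are $\beta_j\ge0$ with $\sum_j\beta_j=2(M-1)$ such that $\pi_j(s)\le e^{\kappa\beta_j}\pi(s)$ for all $j$ and $s$.*

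*Proof.* Write $e^-$ and $e^+$ for the tail and head of an edge $e$, and let $f_e$ be its rate times $\pi(e^-)$. By stationarity, $f$ is a circulation. Define
$$\mathcal E(x)=\frac12\sum_ef_e\,\big(x(e^-)-x(e^+)\big)^2,\qquad \mathrm{res}(e)=\max_{x\text{ nonconstant}}\frac{(x(e^-)-x(e^+))^2}{\mathcal E(x)}.$$
By Dirichlet's principle, $\mathrm{res}(e)$ is the effective resistance across $e$ in the undirected network with conductances $f_e/2$. Foster's theorem [9] states that conductance times effective resistance, summed over the edges of a connected network on $M$ vertices, equals $M-1$. We may therefore take $\beta_j$ to be the sum of $f_e\,\mathrm{res}(e)$ over the edges of color $j$.

A *tree into $s$* is a spanning tree with all edges directed toward $s$. Let $T$ be a random tree into $s$, with probability proportional to $\prod_{e\in T}f_e$. We claim that for every set $A$ of edges,
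$$\Pr[A\subseteq T]\le\prod_{e\in A}f_e\,\mathrm{res}(e). \tag{2}$$
For undirected spanning trees, such a bound follows from negative correlation [14]. Here we compare the chain with its symmetrization, as is done for capacities in [11].

Let $H'$ be any graph obtained from $H$ by merging vertices and discarding loops. Then $f$ is still a circulation on $H'$. Let $L$ be its Laplacian, so that $(Lx)(w)=\sum_{e:e^-=w}f_e(x(w)-x(e^+))$. By the directed matrix-tree theorem [19], the total $f$-weight of the trees into a vertex is the determinant of $L$ with that vertex's row and column deleted. The rows and the columns of $L$ all sum to zero, so this is the same number $\tau(H')>0$ for every vertex.

Let $e$ be an edge whose endpoints $u,v$ are distinct in $H'$. Solve for $x$ with $x(v)=0$, $(Lx)(u)=1$, and $(Lx)(w)=0$ for $w\ne u,v$. Deleting the rows and columns of both $u$ and $v$ leaves the determinant $\tau(H'/e)$, so Cramer's rule gives $x(u)=\tau(H'/e)/\tau(H')$.

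Now regard $x$ also as a function on the vertices of $H$. Because $f$ is a circulation, $x(u)=x^{\mathsf T}Lx=\mathcal E(x)$. Hence
$$\frac{\tau(H'/e)}{\tau(H')}=\frac{(x(u)-x(v))^2}{\mathcal E(x)}\le\mathrm{res}(e).$$

If $A$ contains an undirected cycle, (2) is trivial. Otherwise, contracting its edges one at a time gives $\tau(H/A)\le\tau(H)\prod_{e\in A}\mathrm{res}(e)$. The map $T\mapsto T\setminus A$ sends the trees into $s$ that contain $A$ injectively to trees of $H/A$ into the image of $s$. The former therefore have total weight at most $\tau(H/A)\prod_{e\in A}f_e$. This proves (2).

The Markov chain tree theorem [13] states that $\pi(s)$ is proportional to the sum, over the trees into $s$, of the product of their rates. Each vertex other than $s$ is the tail of exactly one edge of such a tree. Weighting these trees by rates thus gives the same distribution as weighting them by $f$. Raising rates cannot decrease the normalizing constant. So, with $E_j$ the set of edges of color $j$,
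$$\frac{\pi_j(s)}{\pi(s)}\le E(1+\kappa)^{|T\cap E_j|}=\sum_{A\subseteq E_j}\kappa^{|A|}\Pr[A\subseteq T]\le\prod_{e\in E_j}\big(1+\kappa f_e\,\mathrm{res}(e)\big)\le e^{\kappa\beta_j}.\qquad∎$$

We return to the theorem. Suppose that the bid $2^k$ takes the modified machine from $s$ to $s'\ne s$ with probability $q>0$. We then draw an edge from $s$ to $s'$ with color $k$ and rate $2^{-k}q$. The stationary distributions in the lemma are exactly our $\pi$ and $\pi_j$.

At most $4\kappa M/\ln\ell$ indices have $\kappa\beta_j>\frac12\ln\ell$, and each contributes at most 1 to $\sum_j\pi_j(u_j)$. The other indices together contribute at most $\sqrt\ell\sum_j\pi(u_j)\le2\sqrt\ell$. This holds for every seed, so (1) gives
$$\frac{\ell}{4c}\le\frac{32cM}{\ln\ell}+2\sqrt\ell.$$
Hence $16c\ge\min\{\sqrt\ell,\sqrt{\ell\ln\ell/M}\}$, which is the desired bound when $M\ge\ln\ell$. When $M<\ln\ell$, we have $M\ln\ell\le\ell$, and the bound follows from $c\ge\ell/(8M)$. ∎

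### 3.2 Ladder Auction for Independent Bids

We next match the lower bound for independent bids from an unknown distribution. The idea is to realize the $d$th power in the weighted buckets auction as the probability of $d$ successes in a row. To save states, several prices share one counter.

A *ladder machine* is specified by $m$ disjoint groups of $g$ prices in $[1,h]$, a depth $d\ge1$, and a parameter $0<\epsilon\le1/2$. It has *test states* $(G,1),\dots,(G,d)$ for each group $G$, and one *holding state* for each price. This makes $m(d+g)$ states. To *restart* is to move to $(G,1)$ for a uniformly random $G$, and the machine begins with a restart.

- In state $(G,i)$, it offers a uniformly random $p\in G$. After a sale, it advances with probability $p/(2h)$. It advances to $(G,i+1)$ if $i<d$, and to the holding state of $p$ if $i=d$. Whenever it does not advance, it restarts.
- In the holding state of $p$, it offers $p$. It then restarts with probability $\mu=\epsilon/(md(4gh)^d)$, and otherwise stays.

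This machine uses posted prices. Let $\rho(D)$ be its stationary revenue per bidder on independent bids from $D$.

**THEOREM 3.2.** *(a) For every $M\ge2$, there is a random choice among finitely many ladder machines, each with at most $M$ states, such that for every distribution $D$ on $[1,h]$,*
$$\mathcal F(D)\le O\big(1+\ell/M+\sqrt{\ell\log\ell/M}\big)\cdot E\rho(D).$$
*(b) For every $0<\epsilon\le1/2$, there is a ladder machine with $O(\epsilon^{-2}\ell\log(\ell/\epsilon))$ states such that $\rho(D)\ge(1-3\epsilon)\mathcal F(D)$ for every such $D$.*

*Proof.* Let $r_p=p\Pr_D[v\ge p]$ and $r_G=\sum_{p\in G}r_p$. A test state of $G$ advances with probability $a_G=r_G/(2gh)$. Up to normalization, the stationary weight of $(G,i)$ is $a_G^{i-1}$, and that of the holding state of $p\in G$ is $a_G^{d-1}r_p/(2gh\mu)$.

The test states weigh at most $md$ in total, while the holding states of $G$ weigh $a_G^d/\mu$. So if some group has $r_G\ge1/2$, the machine is holding with probability at least $1-\epsilon$. Given that it is holding, it is in group $G$ with probability proportional to $r_G^d$. Within $G$, it holds $p$ with probability $r_p/r_G$, and so earns $\sum_{p\in G}r_p^2/r_G\ge r_G/g$.

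Lemma 4.2 of [1] states that $\sum_iw_i^{d+1}/\sum_iw_i^d\ge m^{-1/(d+1)}$ for $w_1,\dots,w_m\in[0,1]$ with maximum 1. Therefore, if some $r_G\ge1/2$,
$$\rho(D)\ge\frac{1-\epsilon}{g\,m^{1/(d+1)}}\max_Gr_G. \tag{3}$$

For (b), let each price $(1+\epsilon)^k\in[1,h]$ be a group by itself, and take $d=\lceil\epsilon^{-1}\ln m\rceil$. The best of these prices earns at least $\max\{1,\mathcal F(D)/(1+\epsilon)\}$, so (3) gives the claim.

For (a), take $\epsilon=1/2$, and suppose that $mg\le\ell$ and $d\ge\log m$. Fill the groups with $mg$ distinct prices chosen uniformly at random from $1,2,\dots,2^{\ell-1}$. Let $p_*$ be the best of these $\ell$ prices. Its revenue satisfies $r_*\ge\max\{1,\mathcal F(D)/2\}$. Call the choice of groups *crowded* if, in some group, the prices other than $p_*$ have total revenue at least $r_*/2$.

For a crowded choice, (3) gives $\rho(D)\ge r_*/(8g)$. So if crowding has probability at least $1/2$, then $E\rho(D)\ge r_*/(16g)$.

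Suppose instead that it has probability less than $1/2$. Conditioning on $p_*$ being chosen does not increase this probability. To see this when $mg<\ell$, take a uniform choice that omits $p_*$ and replace a uniformly random one of its prices by $p_*$. The result is a uniform choice that includes $p_*$, and the replacement cannot create crowding.

Thus, with probability at least $mg/(2\ell)$, the choice includes $p_*$ and is not crowded. In that case the group of $p_*$ has $r_*\le r_G\le3r_*/2$, and every other group has $r_G<r_*/2$. Given that it is holding, the machine is in the group of $p_*$ with probability at least $1/(1+m2^{-d})\ge1/2$. Within that group, it holds $p_*$ with probability at least $2/3$. Hence $\rho(D)\ge r_*/6$.

In either case,
$$\mathcal F(D)\le O\big(g+\ell/(mg)\big)\cdot E\rho(D).$$

It remains to choose the parameters. If $M\ge2\lceil\log\ell\rceil$, take
$$d=\lceil\log\ell\rceil,\qquad m=\min\{\ell,\lfloor M/(2d)\rfloor\},\qquad g=\min\{d,\lfloor\sqrt{\ell/m}\rfloor\}.$$
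Then $mg\le\ell$ and $m(d+g)\le M$. The ratio is $O(\sqrt{\ell/m}+\ell/(md))$, which is as claimed because $\ell/m\le1+4\ell d/M$. For smaller $M$, take $m=d=1$ and $g=\min\{\ell,M-1\}$. Since $M^2=O(\ell)$, the ratio is $O(1+\ell/M)$. ∎

### 3.3 Ladder Auction for Arbitrary Bids

A worst-case sequence can fool a ladder machine with short bursts of bids. We prevent this by letting the seed choose how slowly the machine runs, which costs no states.

**THEOREM 3.3.** *Suppose that a random choice among finitely many ladder machines with at most $M$ states has $E\rho(D)\ge\mathcal F(D)/c$ for every $D$. Then for every $c'>c$, there is a $c'$-competitive $M$-state auction that uses posted prices.*

*Proof.* We fix $\omega$ and $S$ below. The seed chooses the ladder machine and, independently, a uniform scale $\sigma\in\{1,\dots,S\}$. The auction offers prices as the machine does. However, it performs each transition only with probability $\lambda=\omega^{-\sigma-1/2}$, and otherwise keeps its state. We ignore the last few bidders so that $\omega^{S+1}$ divides $n$. This lowers $\mathcal F$ by at most $h\omega^{S+1}$.

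Fix the machine, and let $N$ be its number of prices. For $z\in[0,1]^N$, suppose that each price $p$ sells with probability $z_p$. Let $r(s,z)$ be the expected payment in state $s$, and let $P_z$ be the transition matrix of the original machine. Both are affine in $z$. Bid $t$ corresponds to the vector $z_t\in\{0,1\}^N$ indicating the prices that it meets.

Consider a long block $I$, with empirical distribution $D_I$ and average vector $y$. Put $\rho=\rho(D_I)$. Every state restarts with probability at least $\mu$, so the series
$$\phi=\sum_{i\ge0}\big(P_y^i\,r(\cdot,y)-\rho\big)$$
has $i$th term at most $h(1-\mu)^i$ in absolute value. Hence $|\phi|\le h/\mu$. Define
$$\psi(s,z)=r(s,z)+(P_z\phi)(s)-\phi(s).$$
Then $\psi(s,y)=\rho$ for every $s$. Also, $\psi$ is affine in $z$ and bounded in absolute value by $\Gamma=3h/\mu$ on $[0,1]^N$. It follows that $\psi(s,x)\ge\rho-2\Gamma\|x-y\|_1$.

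Let $s_t$ be the state in which bidder $t$ is served. Take a short block of $I$, with length $b=\omega^\sigma$ and average vector $x$. The state changes during this block with probability at most $\lambda b=1/\sqrt\omega$. Summing over the block therefore gives
$$E\sum_t\psi(s_t,z_t)\ge b\big(\rho-2\Gamma\|x-y\|_1-2\Gamma/\sqrt\omega\big).$$
Moreover,
$$E[\phi(s_{t+1})-\phi(s_t)]=\lambda\,E[\psi(s_t,z_t)-r(s_t,z_t)].$$
By telescoping, the expected revenue in $I$ differs from $E\sum_{t\in I}\psi(s_t,z_t)$ by at most $\Gamma/\lambda=\Gamma|I|/\sqrt\omega$.

Now sum over the long blocks, average over $\sigma$, and apply Lemma 2.1 to each coordinate. The expected revenue is at least
$$\sum_I|I|\rho(D_I)-n\Gamma\big(2N/\sqrt S+3/\sqrt\omega\big).$$
Averaged over the machine, the first term is at least $\sum_I|I|\mathcal F(D_I)/c\ge\mathcal F/c$. Since $n\le\mathcal F$, taking $S$ and $\omega$ large makes the second term an arbitrarily small fraction of $\mathcal F$. A large $\alpha$ then absorbs the ignored bidders. ∎

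We combine the three theorems, using the simple auction of [1] when $M=1$.

**COROLLARY 3.1.** *For all $M\ge1$ and $h\ge2$, the infimum of the competitive ratios of $M$-state auctions is $\Theta\big(1+\ell/M+\sqrt{\ell\log\ell/M}\big)$. The same holds for auctions that use posted prices.*

**COROLLARY 3.2.** *For every constant $c>1$, as $h\to\infty$, the least number of states of a $c$-competitive auction is $\Theta(\log h\log\log h)$.*

## 4 Seedless Auctions

### 4.1 Lower Bound

Without a seed, the adversary knows which price the machine is least prepared for.

**THEOREM 4.1.** *Any $c$-competitive seedless $M$-state auction has $c=\Omega(1+\ell\log(2M)/M)$.*

*Proof.* We use the notation of Theorem 3.1, where (1) now holds without the expectation. By Markov's inequality, some $j$ has both $\beta_j\le6M/\ell$ and $\pi(u_j)\le6/\ell$. For this $j$, Lemma 3.1 gives $1/(4c)\le(6/\ell)e^{48cM/\ell}$. With $x=cM/\ell$, this reads $xe^{48x}\ge M/24$. Hence $x=\Omega(\log(2M))$. ∎

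The seed therefore makes a real difference. With about $\ell/\log\ell$ states, the optimal ratio is $\Theta(\log\ell)$ with a seed and $\Omega(\log^2\ell)$ without one.

### 4.2 Lease Auction

The scale in Theorem 3.3 has far too many possible values to be stored. We now give an auction that needs few scales. It keeps a price as long as that price earns a chosen rent, so that a price which distracts the auction must also pay it. A similar stay-or-switch principle appears in [8].

**THEOREM 4.2.** *(a) For every $0<\epsilon\le1/2$, there is a seedless $(1+\epsilon)$-competitive auction with $\ell\,(\epsilon^{-1}\log\ell)^{O(1)}$ states and threshold $\alpha=\exp((\epsilon^{-1}\log\ell)^{O(1)})$.*

*(b) For every $M$, there is a seedless $M$-state auction with competitive ratio $O(1+\ell(\log 2M)^{O(1)}/M)$.*

*Proof.* We first solve an abstract problem with $N$ options. At each of $n$ steps, every option has a gain in $[0,1]$, fixed in advance. A machine plays the option named by its state, collects that option's gain, and makes a random transition based on the gain.

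**LEMMA 4.1.** *Let $\epsilon,\eta>0$ be smaller than a suitable absolute constant, and let $\Lambda=\epsilon^{-1}\ln(N/\eta)$. There is a single machine with $N\Lambda^{O(1)}$ states, independent of $n$, whose expected gain is at least*
$$(1-13\epsilon)Z-25\eta n-\exp(\Lambda^{O(1)}),$$
*where $Z$ is the total gain of any one option.*

*Proof.* Let the *rents* $\theta_0<\dots<\theta_{K-1}$ consist of 0 and all numbers $\eta(1+\epsilon)^i\le1$ with integer $i\ge0$. Set
$$Q=\lceil NK/\eta\rceil,\quad\omega=4Q^K,\quad S=\lceil4\epsilon^{-4}\ln(1/\eta)\rceil,\quad W=\omega^{S+1},\quad U=\lceil W^2/\eta\rceil.$$
The initial state contains a uniform scale $\sigma\in\{1,\dots,S\}$, which is never changed. Let $b=\omega^\sigma$, $B=4b$ and $W_k=BQ^{k+1}$. Note that $W_{K-1}\le W$ is the length of a long block.

The machine runs a succession of *leases*. Each lease draws an option and a rent index $k$, uniformly and independently, and plays that option throughout. After $a$ steps with total gain $Y$, it holds approximate counts $\hat Y$ of $Y$ and $\hat C$ of $\theta_ka$. At the end of each step, it is *evicted* if $\hat C>\hat Y+2B$. It also tosses an independent coin and *expires* with probability $1/W_k$. In either event, a new lease begins at the next step.

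*The counters.* We use Morris counters [15], whose accuracy at very small failure probabilities is studied in [16]. Let $\delta=\epsilon^2/(6\ln(2U^2))$. Since $K\ge\epsilon^{-1}\ln(1/\eta)$, we have $1/\delta=O(K^6\ln\omega)$. Since also $\omega\ge K^K$ and $K$ is large, we have $\delta B\ge1$.

A counter holds a value $X$, initially $B$, and reports $X-B$. On input $w\in[0,1]$, it multiplies $X$ by $1+\delta$ with probability $w/(\delta X)$. It freezes once $X>2(B+U)$. Thus it has $O(\delta^{-1}\ln U)=\Lambda^{O(1)}$ states. The machine stores $\sigma$, the option, $k$ and two counters, which gives the stated bound on its size.

Fix $a\le U$ inputs, and let $V$ be $B$ plus their sum. Stop the counter if it exceeds $2V$, in which case its error exceeds $V$. The stopped error is a martingale with increments at most $2\delta V$ and total conditional variance at most $2\delta V^2$.

Freedman's inequality [10] states that a martingale with increments at most $\nu$ in absolute value and total conditional variance at most $\Sigma$ deviates by $x$ or more with probability at most $2\exp(-x^2/(2\Sigma+2\nu x/3))$. So the error exceeds $\epsilon V$ with probability at most $2e^{-\epsilon^2/(6\delta)}=U^{-2}$.

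Imagine running a lease's counters for $U$ steps, with zero gains after step $n$. Imagine also tossing its coin until it first signals expiry, at age $\xi$. Call the lease *sound* if $\xi\le U$ and both counters obey the above error bound at all $U$ steps. Whatever the starting time, option and rent,
$$E[\xi\cdot\mathbf 1_{\text{unsound}}]\le E[\xi^2]/U+2W/U\le4\eta. \tag{4}$$
In particular, a lease is sound with probability at least $1/2$.

Consider a sound lease of total length $a$ and gain $Y$. Substituting the error bounds into the eviction rule gives
$$\text{if it was evicted, then }\ Y+B<\tfrac{1+\epsilon}{1-\epsilon}\,\theta_ka. \tag{5}$$
Since it was not evicted at age $a-1$, the same substitution gives
$$Y\ge(1-2\epsilon)\theta_ka-3B. \tag{6}$$

*Good steps.* Let $z_t$ be the gains of the reference option. By dropping fewer than $W$ steps, we may assume that $W$ divides $n$. We may also assume that $Z\ge\eta n>0$, as otherwise there is nothing to prove. Lemma 2.1 then gives $E\Delta_\sigma\le\epsilon^2Z$. Fix $\sigma$ and write $\Delta=\Delta_\sigma$.

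Scan each long block $I$, with average $y$, from left to right. If some interval $J\subseteq I$ starting at the current step satisfies
$$\sum_{t\in J}z_t+B<(1-\epsilon)y|J|,$$
declare one such $J$ *bad* and resume after it. Otherwise, declare the current step *good* and move to the next.

The sums of $z_t$ and of the short block averages $x_t$ over an interval differ by at most $2b$. So a bad interval has $\sum_{t\in J}(y-x_t)\ge\epsilon y|J|+B/2$. If there are $n_{\rm bad}$ bad intervals in all, their disjointness gives
$$\sum_{t\text{ good}}y_t\ge Z-\Delta/\epsilon,\qquad Bn_{\rm bad}\le2\Delta. \tag{7}$$

*The rent at good steps.* For a long block $I$, let $k$ be the largest index with $\theta_k\le(1-3\epsilon)y$. Then $\theta_k\ge(1-4\epsilon)y-\eta$. Let $q_t$ be the probability that a lease begins at step $t$, and let $q_I$ be the sum of $q_t$ over the good steps of $I$.

Each new lease has probability at least $1/(2NK)$ of being sound, playing the reference option and having index $k$. If such a lease begins at a good step of $I$, it is not evicted within $I$. This follows from (5), because $(1+\epsilon)(1-3\epsilon)\le(1-\epsilon)^2$. So all but at most one of these leases expire within $I$. The expected number of expiries of leases with index $k$ within $I$ is at most $|I|/W_k$. Hence
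$$q_I\le2NK(1+|I|/W_k)\le4NK|I|/W_k,\qquad\text{and so}\qquad Bq_I\le4\eta|I|. \tag{8}$$

Let $k_t$ be the index in use at step $t$. A lease with index below $k$ expires with probability at least $1/W_{k-1}$ at each step. For $k\ge1$, therefore,
$$\Pr[k_t<k]\le q_t+\Pr[k_{t-1}<k]\le2W_{k-1}q_t,$$
and the resulting bound is trivial at $t=1$. By (8), these probabilities sum to at most $8\eta|I|$ over the good steps of $I$. For $k=0$ they vanish. Together with (7), this yields
$$\sum_{t\text{ good}}E\theta_{k_t}\ge(1-4\epsilon)(Z-\Delta/\epsilon)-9\eta n. \tag{9}$$

*The gain.* We count only the leases that contain a good step. Each of them begins at a good step or contains the last step of a bad interval. Their expected number is thus at most $\sum_Iq_I+n_{\rm bad}$.

Apply (6) to each of them. An unsound lease violates (6) by at most $\xi$, so by (4) the unsound leases cost at most $4\eta n$ in expectation. Using (7)–(9), the expected gain is at least
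$$(1-2\epsilon)\sum_{t\text{ good}}E\theta_{k_t}-12\eta n-6\Delta-4\eta n\ \ge\ (1-6\epsilon)Z-7\Delta/\epsilon-25\eta n.$$
Averaging over $\sigma$ proves the lemma, since the dropped steps cost at most $W=\exp(\Lambda^{O(1)})$. ∎

To turn this machine into an auction, we let a bid $v$ count as a step with probability $v/h$, and otherwise leave the state unchanged. The expected number of steps is $\mathcal T/h$. Conditioned on which bids count, the gains defined below form a fixed sequence. We can therefore apply the lemma to any fixed option and then take expectations.

For (a), we may assume that $\epsilon$ is small. The options are the prices $(1+\epsilon)^j\in[1,h]$. The gain of price $p$ on bid $v$ is $p/v$ if $p\le v$, and 0 otherwise. Expected revenue is then $h$ times expected gain, both for the machine and for each option. So the auction earns at least
$$\frac{1-13\epsilon}{1+\epsilon}\,\mathcal F-25\eta\mathcal T-h\exp(\Lambda^{O(1)}).$$
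Take $\eta=\epsilon/(1+\ln h)$. Then $\eta\mathcal T\le\epsilon\mathcal F$ and $\Lambda=O(\epsilon^{-1}\log(\ell/\epsilon))$. Rescaling $\epsilon$ proves (a).

For (b), divide the prices $1,2,\dots,2^{\ell-1}$ into $N\le\ell$ nonempty groups of size at most $g=\lceil\ell/N\rceil$. Each option offers a uniformly random price from one group. Its gain on bid $v$ is the sum of the group's prices that are at most $v$, divided by $2v$. The expected revenue is then at least $2h/g$ times the expected gain.

Some power of two earns at least $\mathcal F/2$. Also, the gains of all options sum to at least $1/4$ at every step. So the best option has expected total gain at least $\max\{\mathcal F/(4h),\mathcal T/(4Nh)\}$.

Take $\epsilon$ to be a small constant and $\eta=\epsilon/N$. For large $\mathcal F$, the lemma gives revenue $\Omega(\mathcal F/g)$ with $O(N(\log2N)^{O(1)})$ states. Choose the largest $N\le\ell$ that fits in $M$ states. If none does, then $M=O(1)$, and the simple auction of [1] suffices. ∎

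Theorems 4.1 and 4.2 determine the seedless ratio up to a factor polylogarithmic in $M$. In terms of bits, they give the following.

**COROLLARY 4.1.** *For every constant $c>1$, as $h\to\infty$, the least memory of a seedless $c$-competitive auction is $\log\log h+\Theta(\log\log\log h)$ bits. The upper bound holds with a threshold $\alpha=h^{o(1)}$.*

## 5 Future Work

We have not determined the power of $\log M$ in the seedless ratio. On independent bids, a single machine with $O(\ell\log\ell)$ states achieves a constant ratio, by Theorem 3.2(b). Showing that more states are needed for a constant ratio would therefore require exploiting the order of the bids.

It would also be good to know how memory trades against the threshold $\alpha$. Can an auction with $O(\log\log h)$ bits achieve a constant ratio whenever $\mathcal F$ exceeds a constant multiple of $h$? Finally, our machines depend on random transitions. We do not know how many states are needed when the prices may be random but the memory must be updated deterministically.
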